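\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Mean-based algorithms: \\ A short proof of the lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mean-based algorithm with rate $\gamma_t$ plays an action with probability at most $\gamma_t$ whenever its average reward is more than $\gamma_t$ behind the best one. Durmann and Kleber proved that, under adversarial bandit feedback, the rate can be neither $o(1/\sqrt{t})$ nor $\gamma_0/\sqrt{t+2}$ with $\gamma_0<1/2$.

We prove their theorem in a few lines, using two explicit environments and a union bound. With $k$ actions, the proof gives $\gamma_t \geq 1/(\lceil\sqrt{2t}\,\rceil+k)$ for every decreasing rate at every time $t$. This improves the constant and excludes the boundary case $\gamma_0=1/2$, which had been left open.

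As a separate addition, we show that the optimal rate has order $(\log t/t)^{1/3}$.
\end{abstract}

\section{Introduction}

An online learner chooses one action per round and collects its reward. The learner is called mean-based if it rarely chooses actions that have paid poorly so far, where a single sequence $\gamma_t$, the rate, quantifies both ``rarely'' and ``poorly''. Under bandit feedback this requirement works against itself, because a learner that avoids an action does not see it improve. The main theorem of \citet{DK} turns this conflict into a lower bound of order $1/\sqrt{t}$ on the rate. This paper gives a simpler proof of that theorem.

\subsection{Why look for another proof?}

\begin{description}
\item[Length.] The original proof has five steps. Two of them produce an inequality for $\gamma_t$ that involves an implicitly defined time. The other three extract the theorem from it, by way of an estimate of that time, an integral, a limit, and a case distinction.
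\item[Reach.] That analysis stops just short of the rate $1/(2\sqrt{t+2})$, and it leaves a gap to the rate $\mathcal{O}((\log t/t)^{1/4})$ achieved in the same paper.
\end{description}

This suggests two questions.
\begin{enumerate}
\itshape
\item Can the environments be chosen so that no analysis is needed afterwards?
\item How far do such environments carry the bound?
\end{enumerate}

\subsection{Contributions of this paper}

\begin{enumerate}
\item Our main contribution is a short, self-contained proof of the full theorem (Section~\ref{sec:lower}). All actions but one pay the same small constant in every round. Their average reward never changes, so no crossing time has to be located.
\item The same proof gives an explicit bound at every time, raises the constant from $1/2$ to $1/\sqrt{2}$, and needs no monotonicity of the rate.
\item A noisy version of the environments and a matching algorithm determine the optimal order of the rate (Section~\ref{sec:optimal}). The proof of the main theorem does not use this part.
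\end{enumerate}

\subsection{Related work}

\subsubsection{Mean-based algorithms}

The class is due to \citet{BMSW}, who worked with a fixed horizon. \citet{DHLZ} and \citet{DOB} use time-dependent rates to prove convergence in first-price auctions and in price competition. The closest work is \citet{DK}, which contains the only earlier proof of a lower bound on the rate that we know of. We keep its basic plan: two environments that differ in one action after a certain time, and a union bound on the probability that the learner tries this action. What we change is the choice of environments and parameters.

\subsubsection{Lower bounds for bandits}

Improving an action during a period in which the learner is unlikely to try it is a standard argument for non-stationary bandits; see \citet{GM} and \citet{DGS}. The latter also start from an environment that is constant in time. Tuning a small gap to the time scale is familiar from \citet{ACFS}. Section~\ref{sec:optimal} combines their relative-entropy method with techniques used by \citet{ABGMV} for adversarial best-arm identification.

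\section{Preliminaries}

We use the model of \citet{DK}.

\subsection{Setting and notation}

There are $k\geq 2$ actions. An \emph{environment} is a sequence of reward vectors $x_t\in[0,1]^k$, $t\geq1$, fixed before play. In round $t$, the algorithm draws an action $a_t$ from a distribution $p_t$ and observes only $x_t(a_t)$. The distribution $p_t$ is a function of the earlier observations
\[
o_{t-1}=\bigl(a_1,x_1(a_1),\dots,a_{t-1},x_{t-1}(a_{t-1})\bigr).
\]
A finite sequence of actions thus has probability $\prod_s p_s(a_s)$, which depends on the environment only through the rewards observed along that sequence. The average reward of action $a$, including the unobserved rounds, is
\[
\alpha_t(a)=\frac1t\sum_{s=1}^t x_s(a).
\]

\subsection{Definition of mean-based algorithms}

\begin{definition}\label{def:mb}
Action $a$ is \emph{dominated} at time $t$ if $\alpha_t(a')-\alpha_t(a)>\gamma_t$ for some action $a'$. An algorithm is \emph{$\gamma_t$-mean-based} if, in every environment,
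\[
\Prob(a_{t+1}=a)\leq\gamma_t \qquad\text{whenever $a$ is dominated at time $t$.}
\]
A sequence $\gamma_t\geq0$ is a \emph{valid rate} if such an algorithm exists.
\end{definition}

The probability is over all of the algorithm's draws. Requiring the inequality conditionally on each history would be more restrictive, so our lower bounds cover that reading too. Rates are usually also required to decrease to zero. Our lower bounds do not use this.

\section{Lower bound}\label{sec:lower}

The theorem to be proved is the following.

\begin{theorem}[Durmann and Kleber]\label{thm:DK}
Under adversarial bandit feedback, none of the following rates is valid:
\begin{enumerate}
\item $\gamma_t=\gamma_0/(t+2)^\beta$ with $\gamma_0\leq\frac12$, $\beta\geq\frac12$, and $(\gamma_0,\beta)\neq(\frac12,\frac12)$;
\item any $\gamma_t\in o(1/\sqrt t)$.
\end{enumerate}
\end{theorem}

We prove it in a stronger, explicit form. For a decreasing rate, the supremum below is just $\gamma_n$.

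\begin{theorem}\label{thm:explicit}
Every valid rate satisfies, for every $n\geq1$,
\[
\sup_{t\geq n}\gamma_t\;\geq\;\frac{1}{\lceil\sqrt{2n}\,\rceil+k}.
\]
\end{theorem}

The idea is that an action that trails by $\epsilon$ at time $n$ can lead by $\epsilon$ about $2\epsilon n$ rounds later. A learner that tries it with probability $\epsilon$ per round needs about $1/\epsilon$ rounds to notice. So $2\epsilon n$ must be at least about $1/\epsilon$.

We define the environments in Section~\ref{sec:env}, prove Theorem~\ref{thm:explicit} in Section~\ref{sec:ineq}, and deduce Theorem~\ref{thm:DK} in Section~\ref{sec:rates}.

\subsection{Selection of environments}\label{sec:env}

Fix $n$, and let $m=\lceil\sqrt{2n}\,\rceil$ and $\epsilon=1/(m+k)$. Define
\[
x'_t=(0,\epsilon,\dots,\epsilon)\quad\text{for all }t,
\qquad\qquad
x''_t=\begin{cases}
(0,\epsilon,\dots,\epsilon), & t\leq n,\\
(1,\epsilon,\dots,\epsilon), & t>n.
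\end{cases}
\]
We write $\Prob'$ and $\Prob''$ for probabilities in these two environments.

\subsection{Inequality for the rate}\label{sec:ineq}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Suppose that an algorithm is $\gamma_t$-mean-based with $\gamma_t<\epsilon$ for all $t\geq n$. Let $E$ be the event that it plays action $1$ in at least one of the rounds $n+1,\dots,n+m+1$. Each action sequence $(a_1,\dots,a_{n+m+1})$ outside $E$ yields the same observations in both environments, so $\Prob'(\neg E)=\Prob''(\neg E)$.

In $x'$, action $1$ always trails by $\epsilon$, so it is dominated at every time $t\geq n$. By the union bound,
\[
\Prob'(E)<(m+1)\epsilon .
\]
In $x''$, since $n\leq m^2/2$ and $k\geq2$, we have $\alpha_{n+m}(1)=\frac{m}{n+m}\geq\frac{2}{m+2}\geq2\epsilon$. The other $k-1$ actions have average $\epsilon$, so they are dominated at time $n+m$, and
\[
\Prob''(\neg E)\leq\Prob''(a_{n+m+1}\neq1)<(k-1)\epsilon .
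\]
Adding the two bounds gives $1=\Prob'(E)+\Prob''(\neg E)<(m+k)\epsilon=1$, a contradiction.
\end{proof}

\subsection{Excluding the rates}\label{sec:rates}

\begin{proof}[Proof of Theorem~\ref{thm:DK}]
Each listed rate satisfies $\gamma_t\leq1/(2\sqrt t)$ for all large $t$. If it were valid, Theorem~\ref{thm:explicit} would give $2\sqrt n\leq\sqrt{2n}+1+k$ for all large $n$, which is false.
\end{proof}

The same argument excludes the boundary rate $1/(2\sqrt{t+2})$. More generally, it excludes every rate that is eventually at most $c/\sqrt t$ for some $c<1/\sqrt2$.

\subsection{Comparison with the original proof}

In \citet[Section~4]{DK}, the leading action pays $0$ at first and $1/2$ from some time $t_0$ on. Its lead then varies with time and has to be matched against the moving threshold twice, first when choosing $t_0$ and again when defining the time $t_c$ at which the lead is reversed. Both times depend on the rate. Their Sections~4.3 to~4.5 deal with the resulting sum of $\gamma_t$ up to $t_c$.

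Here the leading actions pay $\epsilon$ from the first round. The one number $\epsilon$ is the reward, the gap, and the bound on each probability, and the environments depend only on $n$ and $k$. This removes both implicit times, the estimate of $t_c$, the integral and its limit, the comparison principle for rates, and the case distinction. It also explains the better constant. The hidden action gains $1-\epsilon$ per round instead of $1/2$, so the learner has about half as long to find it.

\section{The optimal rate}\label{sec:optimal}

The proof of the main theorem is complete, and this section is a supplement. In $x''$, a single look at action $1$ after time $n$ reveals the change. If that action is noisy, many looks are needed, and the same construction gives a larger bound. For fixed $k$, this bound is tight up to a constant factor. Logarithms are natural.

\begin{theorem}\label{thm:optimal}
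Let $k\geq2$.
\begin{enumerate}
\item Every valid rate satisfies $\sup_{t\geq n}\gamma_t\geq\frac1{16}(\log n/n)^{1/3}$ for all $n\geq n_0(k)$.
\item The decreasing rate $\gamma_t=2(\log(t+2)/t)^{1/3}$ is valid.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. Up to tie-breaking and tuning, the algorithm in the second part is the $\epsilon$-greedy algorithm of \citet[Section~3.1]{DK}. The improvement comes from replacing the Azuma--Hoeffding inequality by the usual variance-sensitive estimate of Bernstein and \citet{Freedman}.

\section{Conclusion}

The lower bound of Durmann and Kleber follows from a union bound over $m+k$ events, once the competing actions pay the constant $1/(m+k)$. This choice also gives a better constant and a bound at every finite time. Adding noise to the hidden action yields the optimal order $(\log t/t)^{1/3}$. We have not determined the optimal constant at that order.

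\appendix

\section{Additional proofs}\label{sec:proofs}

This appendix is needed only for Theorem~\ref{thm:optimal}.

\subsection{Lower bound with noisy rewards}

We use Hoeffding's inequality, the chain rule for relative entropy, and the Bretagnolle--Huber inequality \citep[Theorem~14.2]{LS}. The last one states that, for probability measures $Q',Q''$ on the same space and any event $A$,
\begin{equation}\label{eq:BH}
Q'(A)+Q''(\neg A)\geq\tfrac12\exp\bigl(-\KL(Q'\,\|\,Q'')\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}, part 1]
Let $\epsilon=\frac1{16}(\log n/n)^{1/3}$, with $n$ so large that
\[
\epsilon\leq\tfrac1{32},\qquad 2e^{-2n\epsilon^2}\leq\epsilon,\qquad (k+2)\epsilon<\tfrac12n^{-1/8}.
\]
Suppose that an algorithm is $\gamma_t$-mean-based with $\gamma_t<\epsilon$ for all $t\geq n$.

Let actions $2,\dots,k$ always pay $\frac12+2\epsilon$. The rewards of action $1$ are independent Bernoulli variables, drawn before play. Under $\Prob'$ they all have mean $\frac12$. Under $\Prob''$ they have mean $\frac12$ up to round $n$ and mean $\frac12+8\epsilon$ afterwards.

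Under either law and for each $t\geq n$, Hoeffding's inequality shows that $\alpha_t(1)$ is within $\epsilon$ of its expectation, except with probability at most $2e^{-2t\epsilon^2}\leq\epsilon$. This expectation is $\frac12$ under $\Prob'$, and it is $\frac12+4\epsilon$ under $\Prob''$ at $t=2n$. Conditioning on the rewards and applying Definition~\ref{def:mb}, we obtain
\[
\Prob'(a_{t+1}=1)\leq2\epsilon\quad(t\geq n),
\qquad\qquad
\Prob''(a_{2n+1}\neq1)\leq(k-1)\epsilon+\epsilon=k\epsilon .
\]

Let $Q'$ and $Q''$ be the two laws of $(o_{2n},a_{2n+1})$. Given the past, each action has the same conditional law under both. So does each observed reward, unless $t>n$ and $a_t=1$, in which case it is Bernoulli with mean $\frac12$ or $\frac12+8\epsilon$, respectively. The chain rule and the bound $\log\frac1{1-u}\leq2u$ for $0\leq u\leq\frac12$ give
\[
\KL(Q'\,\|\,Q'')=\sum_{t=n+1}^{2n}\Prob'(a_t=1)\cdot\frac12\log\frac{1}{1-256\epsilon^2}\leq512\,n\epsilon^3=\frac18\log n .
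\]
Now \eqref{eq:BH} with $A=\{a_{2n+1}=1\}$ yields $(k+2)\epsilon\geq\frac12n^{-1/8}$, contrary to the choice of $n$.
\end{proof}

\subsection{Mean-based rate of the greedy algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}, part 2]
Let $r_t=(\log(t+2)/t)^{1/3}$, which decreases to zero, and let $\rho_t=\min\{1/k,r_t\}$. Define the estimates $\hat x_s(a)=x_s(a)\mathbf 1[a_s=a]/p_s(a)$, and let $b_t$ be the smallest action that maximizes $\sum_{s\leq t}\hat x_s(\cdot)$. The algorithm takes $p_1$ uniform and
\[
p_{t+1}(a)=\rho_t+(1-k\rho_t)\,\mathbf 1[a=b_t].
\]

Fix an environment and a time $t$, write $r=r_t$, and suppose that $\alpha_t(a')-\alpha_t(a)>2r$. We must show that $\Prob(a_{t+1}=a)\leq2r$. If $r\geq1/k$, this holds because $p_{t+1}$ is uniform.

Otherwise, every action has probability at least $r$ in every round $s\leq t$. Put $Z_s=\hat x_s(a)-\hat x_s(a')$ and $d_s=x_s(a)-x_s(a')$. At most one of the two estimates in $Z_s$ is nonzero, so
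\[
|Z_s|\leq1/r,\qquad \E[Z_s\mid o_{s-1}]=d_s,\qquad \E[Z_s^2\mid o_{s-1}]\leq2/r .
\]
Let $\lambda=r^2/2$. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, we get $\E[e^{\lambda Z_s}\mid o_{s-1}]\leq\exp(\lambda d_s+r^3/2)$. Moreover, $\sum_{s\leq t}d_s<-2rt$. Markov's inequality and successive conditioning therefore give
\[
\Prob(b_t=a)\leq\Prob\Bigl(\sum_{s\leq t}Z_s\geq0\Bigr)\leq\E\exp\Bigl(\lambda\sum_{s\leq t}Z_s\Bigr)\leq e^{-r^3t/2}=(t+2)^{-1/2}\leq r .
\]
Hence $\Prob(a_{t+1}=a)\leq\rho_t+\Prob(b_t=a)\leq2r$.
\end{proof}

\end{document}
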